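\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\vep}{\varepsilon}
\newcommand{\bve}{\bar\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\begin{document}

\begin{center}
{\large\bf Limit Theorems for Bounded Linear Transformations of Strongly Mixing Errors, with an Application to Minimum Distance Estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
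\end{center}

\begin{abstract}
Let $n$ centered, strongly mixing errors be multiplied by a nonrandom $n\times n$ matrix of bounded operator norm. No decay or other structure is imposed on the entries, so the transformed errors need not be mixing. We study sums of smooth functions of the transformed errors, with bounded weights. If the errors have bounded $r$th moments and mixing numbers $O(k^{-a})$, such a sum has variance $O(n)$ when $a(1-4/r)>1$. This exponent is optimal. The sum is asymptotically normal when $a(1-8/r)>2$ and its linear part satisfies a Noether condition. As a consequence, smooth nonlinear functionals of the periodogram are asymptotically normal under these moment and mixing conditions. For symmetric errors which also contain an independent white noise with a regular density, and under conditions on the design, we prove the asymptotic normality of the generalized minimum distance regression estimator with Lebesgue integrating measure.
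\end{abstract}

\noindent\textit{Keywords}: Central limit theorem; Minimum distance estimation; Periodogram; Strongly mixing; Whitening

\section{Introduction}
Suppose that observations follow the model
\begin{equation}\label{model}
y=X\beta+\vep,
\end{equation}
where $X$ is a nonrandom $n\times p$ design matrix and the coordinates of $\vep=(\vep_1,\dots,\vep_n)'$ are strongly mixing. A natural way to estimate $\beta$ is to multiply \eqref{model} by a matrix $Q$ and then to use a method designed for independent errors. With least squares this gives generalized least squares. With a robust method it leads to sums of the form
\begin{equation}\label{sum}
\sum_{i=1}^n\psi_i(q_i'\vep),
\end{equation}
where $q_i'$ is the $i$th row of $Q$ and $\psi_i$ is nonlinear.

Kim (2017) applied this idea to the minimum distance (m.d.) estimators of Koul and DeWet (1983) and Koul (2002). He stated their asymptotic normality without any condition that the entries of $Q$ decay. His argument, however, uses the mixing numbers of $\vep$ for $Q\vep$, and this step is not valid in general. Even for independent errors and orthogonal $Q$, the first and last coordinates of $Q\vep$ can have the largest possible mixing number; see Example \ref{ex:had}. His paper thus raises a basic question. Do the sums \eqref{sum} obey the usual limit theory when nothing is known about $Q$ except its norm?

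The earlier results known to us restrict the matrix, the errors or the functions. The theory of functionals of mixing sequences, in Ibragimov (1962), McLeish (1975) and de Jong (1997), requires $q_i'\vep$ to be well approximated by the errors near time $i$. The methods of Chatterjee (2008, 2009) allow dense matrices, but they need independent or Gaussian inputs. For the Fourier matrix, Fa\"y and Soulier (2001) and Fa\"y, Moulines and Soulier (2002) proved central limit theorems for independent errors and for linear processes. For dependent errors and general matrices, Yaskov (2015) bounded the variance of quadratic forms.

This paper answers the question affirmatively for smooth $\psi_i$. The moments of \eqref{sum} have the classical order under the same mixing exponent that Yokoyama (1980) requires for the sum of squares $\sum\vep_i^2$. Hence the arbitrary matrix costs nothing in that exponent. The central limit theorem holds under the condition that gives fourth moments, together with a Noether condition which cannot be omitted. We then treat the indicator functions in the m.d.\ estimator. For that step we assume that the errors contain an independent smooth noise.

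Section 2 defines the errors and the statistics. Section 3 states the results, and Section 4 gives an application and examples concerning the assumptions. The theorems are proved in the Appendix. We write $|\cdot|$ for a Euclidean or Hilbert norm, $\|Q\|$ for the operator norm, and $\|Y\|_s=(E|Y|^s)^{1/s}$. For complex $Y$, $\Var Y=E|Y-EY|^2$. The symbol $\lesssim$ denotes an inequality up to a factor that does not depend on $n$.

\section{Strongly mixing errors \& transformed statistics}
For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing numbers of $\vep$ are
\[
\alpha(k)=\max_j\alpha\big(\sigma(\vep_i:i\le j),\,\sigma(\vep_i:i\ge j+k)\big).
\]
Let $s\ge2$ be an even integer. We say that $\vep$ satisfies \textbf{M($s$)} if
\begin{equation}\label{M}
E\vep_k=0,\qquad \|\vep_k\|_r\le C_0,\qquad \alpha(k)\le C_0k^{-a},\qquad a\Big(\frac1s-\frac2r\Big)>\frac12,
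\end{equation}
where $C_0$, $a>0$ and $r\in(2s,\infty]$ do not depend on $n$. Stationarity is not assumed, and the law of $\vep$ may change with $n$. Note that M($s$) implies M(2).

Fix $\kappa\ge1$, and let $Q_1,\dots,Q_n$ be nonrandom real $\kappa\times n$ matrices with
\begin{equation}\label{Q}
\sum_{i=1}^n|Q_ix|^2\le|x|^2,\qquad x\in\R^n.
\end{equation}
For $\kappa=1$ these are the rows of any matrix of norm at most one. Put $\rho(t)=e^{\ii t}-1-\ii t$. We use the functions
\begin{equation}\label{psi}
\psi_i(y)=\re\int c_i(u)\rho(u'y)\,\mu_i(du),\qquad |c_i|\le1,\qquad\int|u|^2\mu_i(du)\le1,
\end{equation}
where $\mu_i$ is a positive measure on $\R^\kappa\setminus\{0\}$. Up to an affine term and a constant factor, they include sines, cosines and all Schwartz functions. For $\kappa=1$ they include every $\psi$ with $\psi'',\psi'''\in L^2(\R)$. For $\ell\in\R^n$ define
\begin{equation}\label{S}
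S_n=\ell'\vep+\sum_{i=1}^n\psi_i(Q_i\vep).
\end{equation}
By \eqref{Q}, affine terms with bounded slopes contribute a vector $\ell$ with $|\ell|\lesssim\sqrt n$.

Next we recall the estimator. Let $Q$ be an $n\times n$ matrix with rows $q_i'$. Put $A=(X'Q'QX)^{-1/2}$, and let $d_i'$ be the rows of $QXA$, so that $\sum d_id_i'$ is the identity. With $\eta_i=q_i'\vep$ and $v=A^{-1}(b-\beta)$, the transformed residuals at $b\in\R^p$ are $\eta_i-d_i'v$. Define
\[
U(y,v)=\sum_{i=1}^nd_i\big\{I(\eta_i-d_i'v\le y)-I(-\eta_i+d_i'v<y)\big\},\qquad
\cL(v)=\int|U(y,v)|^2dy.
\]
The generalized m.d.\ estimator $\widehat\beta$ is any measurable minimizer of this distance over $b$. This is the estimator of Kim (2017) with the Lebesgue integrating measure, which is the one used in his simulations.

\section{Asymptotic distributions of $S_n$ and $\widehat\beta$}
The first theorem gives moment bounds which are uniform over all transformations.

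\begin{thm}\label{thm:1}
Assume M($s$), \eqref{Q} and \eqref{psi}. Then
\[
\|S_n-ES_n\|_s\le C\big(|\ell|+\sqrt n\big),
\]
where $C$ depends only on $s,r,a$ and $C_0$.
\end{thm}
\noindent\textbf{Proof.} See Appendix.\qed

\begin{thm}\label{thm:2}
Assume M(4), \eqref{Q} and \eqref{psi}, with $\mu_i=\mu$ not depending on $i$ or $n$. Suppose that $|\ell|=O(\sqrt n)$ and
\begin{equation}\label{noether}
\max_{1\le k\le n}\Big|E\frac{\partial S_n}{\partial\vep_k}\Big|=o(\sqrt n).
\end{equation}
Then $\sigma_n^2=\Var(S_n)/n$ is bounded, and for every $t\in\R$,
\[
E\exp\{\ii t(S_n-ES_n)/\sqrt n\}-\exp(-t^2\sigma_n^2/2)\to0.
\]
\end{thm}
\noindent\textbf{Proof.} See Appendix.\qed

\begin{rem}
Condition (a.8) of Kim (2017) is $\sum k^2\alpha(k)<\infty$. It gives $a=3$, and hence M(2) for $r>6$ and M(4) for $r>24$. Under geometric mixing, $r>4$ and $r>8$ suffice, respectively. For bounded errors the two conditions are $a>1$ and $a>2$. The exponent in Theorem \ref{thm:1} is optimal by Example \ref{ex:sharp}. We do not know whether M(4) can be weakened to M(2) in Theorem \ref{thm:2}.
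\end{rem}

For the estimator, let $f_i$ be the density of $\eta_i$, and put
\[
\Gamma(y)=\sum_{i=1}^nf_i(y)d_id_i',\qquad\Sigma=\int\Gamma(y)^2dy,\qquad Z_n=\int\Gamma(y)U(y,0)\,dy.
\]
We use the following assumptions.
\begin{description}
\item[(b.1)] $Q$ is nonrandom, $\|Q\|=O(1)$, and $\min_i|q_i|$ is bounded away from zero.
\item[(b.2)] $X'Q'QX$ is nonsingular and $n\max_i|d_i|^2=O(1)$.
\item[(b.3)] The vectors $\vep$ and $-\vep$ have the same law, and $\vep=\zeta+\xi$. Here $\zeta$ satisfies M(4), and the $\xi_k$ are i.i.d., centered and independent of $\zeta$, with a law not depending on $n$.
\item[(b.4)] $\xi_1$ has an absolutely continuous density $f$, whose score $\tau=-f'/f$ satisfies $E(1+\xi_1^2)\tau(\xi_1)^2<\infty$. Its characteristic function is $O(t^{-2})$. It satisfies a Poincar\'e inequality $\Var h(\xi_1)\le CE|h'(\xi_1)|^2$.
\item[(b.5)] $\max_k\big|\sum_iq_{ik}\big(\int f_i\Gamma\,dy\big)d_i\big|\to0$.
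\end{description}

\begin{rem}\label{rem:b}
The normal, Laplace and logistic laws and finite normal mixtures satisfy (b.4). The variance of $\xi_1$ can be any positive number. Under (b.1)--(b.4) the $f_i$ are uniformly bounded, by \eqref{cf} below. Therefore (b.5) holds if $\max_k\sum_i|q_{ik}|=o(\sqrt n)$. This is true, for instance, of the Toeplitz matrices of any fixed bounded symbol.
\end{rem}

\begin{thm}\label{thm:3}
Under (b.1)--(b.4), the matrices $V_n=\frac14\Sigma^{-1}\Cov(Z_n)\Sigma^{-1}$ are bounded, and
\[
A^{-1}(\widehat\beta-\beta)=-\tfrac12\Sigma^{-1}Z_n+o_p(1).
\]
If (b.5) also holds, then $E\exp\{\ii t'A^{-1}(\widehat\beta-\beta)\}-\exp(-t'V_nt/2)\to0$ for every $t\in\R^p$.
\end{thm}
\noindent\textbf{Proof.} See Appendix.\qed

\begin{cor}
Let $Q=\Omega^{-1/2}$ be the symmetric whitening matrix, where $\Omega=\Cov(\vep)$. Then (b.2)--(b.4) imply both conclusions of Theorem \ref{thm:3}.
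\end{cor}
\noindent\textbf{Proof.} By (K1) of the Appendix, $|\Omega_{jk}|$ is bounded by a summable function of $j-k$. Also, the eigenvalues of $\Omega$ are at least $\Var\xi_1$. This gives (b.1). Approximate $\Omega$ by a band matrix, and approximate $x^{-1/2}$ by a polynomial. For each $\delta>0$, this shows that $Q$ is within $\delta$, in operator norm, of a matrix whose bandwidth does not depend on $n$. Hence $\sum_i|q_{ik}|\le C_\delta+\delta\sqrt n$, and Remark \ref{rem:b} gives (b.5).\qed

\section{Examples}
\begin{ex}[The periodogram]
Assume M(4). Let $I_j=n^{-1}|\sum_k\vep_ke^{2\pi\ii jk/n}|^2$ for $0<j<n/2$. Let $\chi$ be a real Schwartz function, and let $w_{nj}$ be bounded real weights. Then $S_n=\sum_jw_{nj}\chi(I_j)$ satisfies the conclusions of Theorem \ref{thm:2}.

To see this, let $Q_j\vep\in\R^2$ consist of the real and imaginary parts of the normalized Fourier coefficient, and put $\psi(y)=\chi(|y|^2)$. Parseval's identity gives \eqref{Q}. The function $\nabla\psi$ is odd, bounded and continuous. So the central limit theorem for linear forms, (K3) of the Appendix, gives $\max_j|E\nabla\psi(Q_j\vep)|\to0$. By \eqref{Q}, this implies \eqref{noether}. The papers cited in the Introduction also cover singular functions such as the logarithm, which we do not, but they require a linear process.
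\end{ex}

\begin{ex}[The mixing exponent]\label{ex:sharp}
With probability $n^{-a}$, let all $\vep_k$ equal a common random sign times $n^{a/r}$. Otherwise let them vanish. Then $\|\vep_k\|_r=1$ and $\alpha(k)\le k^{-a}$. Take $Q$ to be the identity, $\ell=0$, and $\psi_i(y)=(1-\cos uy)/u^2$ with $u=n^{-a/r}$. Then $\|S_n-ES_n\|_s$ has exact order $n^{1-a(1/s-2/r)}$. Thus Theorem \ref{thm:1} fails whenever $a(1/s-2/r)<1/2$.
\end{ex}

\begin{ex}[The Noether condition]
Let $Q$ be orthogonal with constant first column $n^{-1/2}(1,\dots,1)'$. Then $\sum_iq_i'\vep=\sqrt n\,\vep_1$. Hence \eqref{noether} cannot be omitted, even for independent errors and equal weights.
\end{ex}

\begin{ex}[The smooth noise]\label{ex:had}
Let the $\vep_k$ be independent random signs, and let $\sqrt n\,Q$ be a Hadamard matrix of order $n\ge4$. Any two rows differ in an even number of places. So the even integers $\sqrt n\,\eta_i$ are all congruent modulo 4, and their common residue is a fair coin. In particular $\alpha(\sigma(\eta_1),\sigma(\eta_n))=1/4$, although Theorem \ref{thm:1} applies.

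For $u=\pi\sqrt n/2+t$ with $|t|\le1$, we have $|\sum_ie^{\ii u\eta_i}|\ge\sum_i\cos(t\eta_i)\ge n/2$, while $|Ee^{\ii u\eta_i}|\le n^{-n/2}$. By Plancherel's identity, frequencies of order $\sqrt n$ therefore carry a nonvanishing part of the $L^2(dy)$ norm of the empirical process. The noise $\xi$ in (b.3) excludes this effect. We do not claim that it is the weakest assumption which does so.
\end{ex}

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix}
We use the following known facts.
\begin{description}
\item[(K1)] (Dehling and Philipp, 1982.) Let $U$ and $V$ take values in a separable Hilbert space and be measurable with respect to $\mathcal A$ and $\mathcal B$. If $1/v+1/w<1$, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\lesssim\alpha(\mathcal A,\mathcal B)^{1-1/v-1/w}\|U\|_v\|V\|_w$.
\item[(K2)] (Bradley, 2005, Theorem 5.1.) If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then $\alpha(\bigvee\mathcal A_j,\bigvee\mathcal B_j)\le\sum\alpha(\mathcal A_j,\mathcal B_j)$.
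\item[(K3)] Under M($s$), $\|\ell'\vep\|_s\lesssim|\ell|$. Indeed, Proposition 4 of Dedecker and Doukhan (2003) gives
\[
\|\ell'\vep\|_s^2\le2s\sum_{j\le k}|\ell_j\ell_k|\,\|\vep_jE(\vep_k\mid\vep_1,\dots,\vep_j)\|_{s/2},
\]
and for $k>j$ the last norm is $O(\alpha(k-j)^{2/s-2/r})$ by (K1) and duality. Moreover, if $|\ell|=O(1)$ and $\max|\ell_k|\to0$, then $Ee^{\ii\ell'\vep}-e^{-\Var(\ell'\vep)/2}\to0$ (Rio, 1995, Corollary 1).
\item[(K4)] (Efron and Stein, 1981.) For a function $Y$ of independent blocks, $\Var Y\le\sum_jE\Var_jY$, where $\Var_j$ is the variance given all blocks except the $j$th.
\item[(K5)] (Burkholder, 1973.) Martingale differences $D_j$ with conditional variances $v_j$ satisfy $\|\sum D_j\|_s\le C_s\{\|\sum v_j\|_{s/2}^{1/2}+(\sum\|D_j\|_s^s)^{1/s}\}$.
\item[(K6)] (The little Grothendieck theorem; see Pisier, 2012.) Let $\Lambda$ be finite, and let $T$ be a linear map from $\ell^\infty(\Lambda)$ to a Hilbert space. There is a probability measure $\pi$ on $\Lambda$ with $|Th|^2\le2\|T\|^2\int|h|^2d\pi$ for all $h$.
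\end{description}

Let $\cC_n$ be the class of functions
\[
F(x)=\ell'x+\int_\Lambda c\,\rho(\Theta x)\,d\lambda,\qquad x\in\R^n.
\]
Here $\ell\in\mathbb C^n$, $|c|\le1$, and $\lambda$ is a $\sigma$-finite measure on a standard Borel space $\Lambda$. The map $(\Theta x)(\omega)=\theta(\omega)'x$, with $\theta(\omega)\in\R^n$, has norm at most one from $\R^n$ to $L^2(\lambda)$. Its Hilbert--Schmidt norm is then at most $\sqrt n$. Taking $\omega=(i,u)$ and $\theta(\omega)=Q_i'u$ shows that $S_n=\re F(\vep)$ for some $F\in\cC_n$.

Write $e(x)=\exp(\ii\Theta x)$ and $w(x)=e(x)-1$. The map $w:\R^n\to L^2(\lambda)$ is 1-Lipschitz, and so is $\nabla F(x)=\ell+\ii\Theta^*(c\,w(x))$. Direct calculation gives
\begin{align}
F(x+y)&=F(x)+\nabla F(x)'y+\int c\,e(x)\rho(\Theta y)\,d\lambda\label{shift}\\
&=F(x)+F(y)+\int c\,w(x)w(y)\,d\lambda.\label{split}
\end{align}
By \eqref{shift}, if we fix some coordinates or average over them, we obtain a constant plus a function of the same class in the remaining coordinates.

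Put $B=B(F)=(|\ell|^2+n)^{1/2}$. Then $B^2\asymp E|\nabla F(\vep)|^2+n$ and $\|\nabla F(\vep)\|_r\lesssim B$. A subscript $J$ restricts a vector or a gradient to the index set $J$. Note that $\|\vep_J\|_r\lesssim|J|^{1/2}$.

Strong mixing does not allow long blocks to be coupled with independent ones. It does allow certain moments to be compared. Say that a random vector $Z$ has \emph{size $N$ across $(\mathcal A,\mathcal B)$} if it is a sum of a bounded number of terms $U_jV_j$ of the following kind. The factor $V_j$ is a $\mathcal B$-measurable vector in a Hilbert space, and $U_j$ is an $\mathcal A$-measurable Hilbert--Schmidt operator. With the Hilbert--Schmidt norm on $U_j$, we require $\|U_j\|_v\|V_j\|_w\lesssim N$ for some $v,w$ with $1/v+1/w\le2/r$.

\begin{lem}\label{lem:dec}
Let $Z$ have size $N$ across $(\mathcal A,\mathcal B)$. Let $Z^\perp$ be the same function when $\mathcal A$ and $\mathcal B$ are made independent. Then
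\[
\big|\|Z\|_s-\|Z^\perp\|_s\big|\lesssim\alpha(\mathcal A,\mathcal B)^{1/s-2/r}N.
\]
\end{lem}
\noindent\textbf{Proof.} The product $\langle U_jV_j,U_kV_k\rangle$ is the Hilbert--Schmidt inner product of $U_k^*U_j$ and $V_kV_j^*$. A product of inner products is an inner product of tensors. Since $s$ is even, $|Z|^s$ is a sum of a bounded number of inner products to which (K1) applies. Thus $|E|Z|^s-E|Z^\perp|^s|\lesssim\alpha(\mathcal A,\mathcal B)^{1-2s/r}N^s$. Take $s$th roots.\qed

\medskip
Put $b=2a(1/s-2/r)>1$. Across a gap of length $g$, the error in Lemma \ref{lem:dec} is $O(Ng^{-b/2})$. Fix $\sigma\in(1/b,1)$ and let $g=\lfloor n^\sigma\rfloor$. Let $K_m$ be the least constant in
\[
\|F(\vep)-EF(\vep)\|_s\le K_mB(F),
\]
taken over all lengths at most $m$, all $F$ in the class, and all laws satisfying \eqref{M}. It is finite because $|F(x)|\le|\ell||x|+|x|^2/2$.

The next lemma is the main step. Induction on length with a movable cut is familiar from proofs of spectral gaps, as in Bertini, Cancrini and Cesi (2002). Nested gaps appear in Merlev\`ede, Peligrad and Rio (2009).

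\begin{lem}\label{lem:cut}
Assume M($s$). There is $\delta\in(0,1)$, depending only on $s,r,a$, with the following property. Let $R\ge3$ be fixed, let $n$ be large and let $F\in\cC_n$. Then $\{1,\dots,n\}$ can be divided into at most $2R$ intervals, called blocks, of length at most $2n/R$, and there is a vector $\bve$ such that:
\begin{enumerate}
\item[(i)] Each block of $\bve$ has the same law as that block of $\vep$. The mixing coefficient between the two sides of any block boundary is at most $\alpha(g)$. The mixing numbers of $\bve$ are at most $2\alpha(k)$.
\item[(ii)] $\|\vep-\bve\|_r\lesssim\sqrt g\lesssim n^{1/2-\delta}$ and $\|F(\vep)-F(\bve)\|_s\lesssim(1+K_g)n^{-\delta}B$.
\item[(iii)] Let $\vep^*$ have the same block laws and independent blocks. If $Z=F-EF(\vep^*)$ or $Z=\nabla F$, then $\big|\|Z(\bve)\|_s-\|Z(\vep^*)\|_s\big|\lesssim n^{-\delta}B$.
\end{enumerate}
The implied constants may depend on $R$.
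\end{lem}
\noindent\textbf{Proof.} For $1\le j<R$, the window $[jn/R,(j+\frac12)n/R]$ contains of order $n/g$ disjoint intervals of length $g$. Choose one of them, $J$, with $E|\nabla_JF(\vep)|^2\lesssim B^2g/n$, and call it a gap. The blocks are the gaps and the remaining intervals. To obtain $\bve$, replace the coordinates in each gap by those of a separate independent copy of $\vep$. Then (i) follows from (K2), and the first part of (ii) is clear.

Call a vector $Y$ admissible if it equals $\vep$ outside the gaps, and each $Y_k$ is the $k$th coordinate of a specified member of a bounded family of independent copies of $\vep$, including $\vep$ itself. Since $\nabla F$ is 1-Lipschitz, every interval $J$ inside a gap satisfies
\[
\|\nabla_JF(Y)\|_2\lesssim B(g/n)^{1/2},\qquad\|\nabla_JF(Y)\|_r\lesssim B.
\]
Define $v$ by $1/v=1/s-1/r$, so that $s\le v<r$. By interpolation, there is $\delta_0>0$ with
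\begin{equation}\label{grad}
\|\nabla_JF(Y)\|_v+\sqrt g\lesssim n^{-\delta_0}B.
\end{equation}

Suppose that admissible vectors $Y,Y'$ differ only on an interval $J$ inside a gap, and that each is taken from a single copy on $J$. We claim that
\begin{equation}\label{claim}
\|F(Y)-F(Y')\|_s\lesssim(1+K_g)n^{-\delta}B.
\end{equation}
Applying this to one gap at a time completes (ii).

Let $m=|J|$. If $m<n^{\delta_0}$, use
\[
|F(Y)-F(Y')|\le\big(|\nabla_JF(Y)|+|Y-Y'|\big)|Y-Y'|.
\]
H\"older's inequality and \eqref{grad} give the bound $n^{-\delta_0/2}B$.

If $m\ge n^{\delta_0}$, let $J_-$ and $J_+$ be the end intervals of $J$ of length $\lfloor m^\sigma\rfloor$, and let $J_0$ be the rest. In both $Y$ and $Y'$, replace the coordinates on $J_-$ and $J_+$ by those of two new copies. These are four instances of \eqref{claim} with length at most $m^\sigma$. It remains to bound
\[
Z=F(x+y+z)-F(x+y'+z).
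\]
Here $x$ and $z$ are the common parts to the left and right of $J_0$, and $y,y'$ are supported on $J_0$. By \eqref{split},
\[
Z=\{F(y+z)-F(y'+z)\}+\int c\,w(x)\,e(z)\{e(y)-e(y')\}\,d\lambda.
\]
The first term is at most $(|\ell|+|z|+|y|+|y'|)|y-y'|$ in modulus. The second is an inner product of vectors with norms at most $|x|$ and $|y-y'|$. So $Z$ has size $B\sqrt m$ across the division of $x$ from $(y,y',z)$. By symmetry the same holds for the division of $(x,y,y')$ from $z$.

The copies on $J_\pm$ are independent of everything else. By (K2), the mixing coefficient at either division is $O(m^{-\sigma a})$. Apply Lemma \ref{lem:dec} twice to make $x$, $(y,y')$ and $z$ independent. Apply it once more to restore the joint law of $(x,z)$. In total, $\|Z\|_s$ changes by
\[
O\big(Bm^{(1-\sigma b)/2}\big)=O\big(Bn^{-\delta_0(\sigma b-1)/2}\big).
\]
Now $y$ and $y'$ each have the law of $\vep_{J_0}$ and are independent of $(x,z)$. Conditioning on $(x,z)$ and using \eqref{shift} and \eqref{grad}, we obtain
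\[
\|Z\|_s\le2K_g\big(\|\nabla_{J_0}F(x+z)\|_s+\sqrt m\big)\lesssim K_gn^{-\delta_0}B.
\]
The lengths in this recursion are at most $n^\sigma,n^{\sigma^2},\dots$. They fall below $n^{\delta_0}$ after a bounded number of steps, so only a bounded number of terms and copies occur. This proves \eqref{claim}.

For (iii), formula \eqref{split} shows that $F-EF(\vep^*)$ has size $B\sqrt n$ across every block boundary. The same is true of $\nabla F$, because $\nabla F(x+y)=\nabla F(x)+\ii\Theta^*(c\,e(x)w(y))$. Apply Lemma \ref{lem:dec} at the boundaries from left to right. The total error is $O(Bn^{(1-\sigma b)/2})$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:1}.} First let $s=2$. Let $\gamma$ be the exponent $\delta$ of Lemma \ref{lem:cut}, and put $t=\int|c|\,|\theta|^2d\lambda\le n$. We prove the stronger inequality
\begin{equation}\label{poinc}
\Var F(\vep)\lesssim\mathcal E:=E|\nabla F(\vep)|^2+n^{1-\gamma}t^\gamma.
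\end{equation}
If $t=0$, this is (K3). Otherwise absorb $|c|$ into $\lambda$, and then divide $\ell$ and $\lambda$ by $\|\Theta\|^2$. The inequality for the new function implies the original one, since $\|\Theta\|^{4-2\gamma}\le1$. We may therefore assume that $t\ge1$, and so $B^2\lesssim n^\gamma\mathcal E$.

Let $H_m\ge1$ be the least constant such that $\Var F(\vep)\le H_m^2\mathcal E$ for all lengths at most $m$. It is finite, and $K_m\lesssim H_m$. Use Lemma \ref{lem:cut} with $R=3$, and put $H=H_{\lfloor2n/3\rfloor}$. Let $n_j$ be the length of block $j$, and let $t_j$ be its contribution to $t$. By (K4), \eqref{shift} and H\"older's inequality,
\[
\Var F(\vep^*)\le H^2\Big(E|\nabla F(\vep^*)|^2+\sum_jn_j^{1-\gamma}t_j^\gamma\Big)
\le H^2\big(E|\nabla F(\vep^*)|^2+n^{1-\gamma}t^\gamma\big).
\]
Parts (ii) and (iii) of the lemma let us replace $\vep^*$ by $\vep$ on both sides. This yields
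\[
(\Var F(\vep))^{1/2}\le H\mathcal E^{1/2}+CHn^{-\gamma}B\le H(1+C'n^{-\gamma/2})\mathcal E^{1/2}.
\]
Hence $H_{\lfloor3m/2\rfloor}\le(1+C'm^{-\gamma/2})H_m$ for large $m$. The product of these factors along a geometrically growing sequence converges. This proves \eqref{poinc}.

Now let $s>2$. By (K3), the term $\ell'\vep$ contributes $O(|\ell|)$, so suppose that $\ell=0$. Use Lemma \ref{lem:cut}, and write $F(\vep^*)-EF(\vep^*)=\sum D_j$ as a martingale over the blocks. Given the earlier blocks, $D_j$ is a centered function of block $j$ from our class. Its linear coefficient $G_j$ satisfies $\|G_j\|_s\lesssim\sqrt n$, since $|\nabla F(x)|\le|x|$.

By the case $s=2$, the conditional variance of $D_j$ is $O(|G_j|^2+n)$. By (K3), its conditional $L^s$ norm is at most $C|G_j|+K_{n-1}(2n/R)^{1/2}$. Thus (K5) and Lemma \ref{lem:cut} give
\[
\|F(\vep)-EF(\vep)\|_s\le\big\{C_R+(CR^{1/s-1/2}+C_Rn^{-\delta})K_{n-1}\big\}\sqrt n,
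\]
where $C$ does not depend on $R$. Choose $R$ large. For all large $n$ we obtain $K_n\le\max(K_{n-1},C''+K_{n-1}/2)$. Hence $K_n$ is bounded.\qed

\medskip
In the next two lemmas we assume that
\begin{equation}\label{fin}
\Lambda\text{ is finite},\qquad\lambda(\Lambda)\lesssim n,\qquad\max_\omega|\theta(\omega)|\lesssim1,\qquad\|\Theta\|\le1.
\end{equation}

\begin{lem}\label{lem:gro}
Assume M(2) and \eqref{fin}, and put $Th=\int h\{e(\vep)-Ee(\vep)\}d\lambda$. For each $M\ge1$ there is a set $\Lambda_0$ with $\lambda(\Lambda_0)\le n/M$ such that
\begin{align*}
E|Th|^2&\lesssim M\textstyle\int|h|^2d\lambda&&\text{if $h=0$ on $\Lambda_0$},\\
E|Th|^2&\lesssim nM^{-\gamma}&&\text{if $|h|\le I_{\Lambda_0}$}.
\end{align*}
\end{lem}
\noindent\textbf{Proof.} The gradient of $\int h\,e(x)d\lambda$ has squared norm at most $\int|h|^2d\lambda$. So \eqref{poinc} gives $E|Th|^2\lesssim n\max|h|^2$. Take $\pi$ from (K6), and let $\Lambda_0=\{\omega:n\pi\{\omega\}>M\lambda\{\omega\}\}$. This gives the bound on $\lambda(\Lambda_0)$ and the first inequality. The second is \eqref{poinc} with $t\lesssim n/M$.\qed

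\begin{lem}\label{lem:shell}
Assume M(4) and \eqref{fin}. Let $\cS$ be a real-linear map from $L^2(\lambda)$ to a real Hilbert space, with operator norm $O(1)$ and Hilbert--Schmidt norm $O(\sqrt n)$. Let $Z(x)=z_0+\cS e(x)$, where $|z_0|=O(\sqrt n)$. Then $\Var|Z(\vep)|^2=o(n^2)$.
\end{lem}
\noindent\textbf{Proof.} Take blocks from Lemma \ref{lem:cut} with $s=4$ and $F=0$. The function $Z$ is Lipschitz, it is bounded by $O(\sqrt n)$, and it has size $n$ across each boundary. By Lemmas \ref{lem:dec} and \ref{lem:cut}, replacing $\vep$ by $\vep^*$ changes $\|Z\|_2$ and $\|Z\|_4$ by $o(\sqrt n)$. It therefore changes $\Var|Z|^2$ by $o(n^2)$.

Let $y$ be block $j$ of $\vep^*$, and let $x=\vep^*-y$. Then
\[
|Z(x+y)|^2=|Z(x)|^2+\re\int h\,w(y)\,d\lambda+O(|y|^2),
\]
where $h$ depends only on $x$ and $\int|h|^2d\lambda\lesssim n$. By \eqref{poinc}, the part of the integral where $|h|\le n^{1/4}$ has conditional variance $O(n^{3/2})$. The remaining part is at most $2n^{-1/4}\int|h|^2d\lambda=O(n^{3/4})$ in modulus. Also $E|y|^4\lesssim(n/R)^2$. By (K4), $\Var|Z(\vep^*)|^2\lesssim Rn^{3/2}+n^2/R$, with a constant free of $R$. Let $n\to\infty$ and then $R\to\infty$.\qed

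\medskip
\noindent\textbf{Proof of Theorem \ref{thm:2}.} The variance bound is Theorem \ref{thm:1}. It suffices to prove the limit for statistics which approximate $S_n$ within an arbitrarily small multiple of $\sqrt n$ in $L^2$.

\emph{Reduction.} Let $F_N$ be the part of $\sum\psi_i(Q_ix)$ coming from $|u|\notin[1/N,N]$. Put $\delta_N=\int_{|u|\notin[1/N,N]}|u|^2\mu(du)$, which tends to zero as $N\to\infty$. Subtract $F_N(x)-(E\nabla F_N(\vep))'x$ from the statistic. This preserves the expected gradient. By Theorem \ref{thm:1}, it changes the centered statistic by $O(\delta_N\sqrt n)$ in $L^2$.

For each $n$, approximate the remaining integrals by finite sums, so closely that the function and its gradient change by at most one in $L^2$. After rescaling by a constant and dropping an additive constant, we may assume \eqref{fin} and
\[
S_n=F(\vep),\qquad F(x)=\ell'x+\re\int c\,e(x)\,d\lambda,\qquad\ell\in\R^n,\quad|\ell|\lesssim\sqrt n.
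\]
Then $|\nabla F|\lesssim\sqrt n$, and $\ell^*=E\nabla F(\vep)$ satisfies $\max_k|\ell^*_k|=o(\sqrt n)$.

Apply Lemma \ref{lem:cut} with $s=4$. From now on a subscript $j$ refers to block $j$. The terms $o(\cdot)$ are for fixed $R$, and the constants in $\lesssim$ do not depend on $R$. Define
\[
h_j(x)=c\prod_{l<j}e(x_l)\prod_{l>j}Ee(\vep_l),\qquad
Y_j(x)=\ell_j'x_j+\re\int h_j(x)\{e(x_j)-Ee(\vep_j)\}d\lambda.
\]
Then $\sum_jY_j=F-EF(\vep^*)$, and the $Y_j(\vep^*)$ are martingale differences. Each $Y_j$ has size $n$ across every boundary. Hence its $L^2$ and $L^4$ norms under $\bve$ and under $\vep^*$ differ by $o(\sqrt n)$. The same holds for $\sum Y_j$ and for $W_j(x)=Y_j(x)-\ell_j^{*\prime}x_j$. Put $s_j^2=EY_j(\vep^*)^2/n$. Then $\sum s_j^2=\sigma_n^2+o(1)$.

\emph{Conditional moments.} Evaluate $Y_j$ at $\bve$, and let $\cF_j$ be generated by the first $j$ blocks. The variable $Y_j$ is an inner product of two vectors. One is $\cF_{j-1}$-measurable and bounded by $O(\sqrt n)$. The other is a centered function of block $j$ with $L^r$ norm $O(\sqrt n)$.

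Let $T_j$ be the integral of $Y_j^2$ over the marginal law of block $j$, with the earlier blocks fixed. Apply (K1) to $Y_j$ and to $Y_j^2$, multiplied by arbitrary $\cF_{j-1}$-measurable signs. Since $\alpha(g)^{1-8/r}=o(n^{-2})$, we obtain
\[
E|E(Y_j\mid\cF_{j-1})|=o(\sqrt n),\qquad E|E(Y_j^2\mid\cF_{j-1})-T_j|=o(n).
\]
Now apply Lemma \ref{lem:gro} to block $j$. Then $T_j$ is the squared $L^2$ norm of $\ell_j'\vep_j+\re Th_j$, with $h_j$ held fixed. Deleting $\Lambda_0$ changes it by $O(nM^{-\gamma/2})$, uniformly in the earlier blocks. After this deletion, $T_j$ has the form $|Z(\bve)|^2$ of Lemma \ref{lem:shell}, with the columns of $\Theta$ from block $j$ onward set to zero. Indeed, the operator norm is $O(\sqrt M)$, and the kernel of $T$ has squared $L^2$ norm $O(n)$. Letting $n\to\infty$ and then $M\to\infty$ gives $E|T_j-ET_j|=o(n)$. Consequently
\begin{equation}\label{cv}
E|E(Y_j^2\mid\cF_{j-1})-ns_j^2|=o(n).
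\end{equation}

\emph{Size of the increments.} We work with $\vep^*$. Let $G_j$ be the gradient of $Y_j$ in $x_j$ at $x_j=0$. It differs by $O(\sqrt{n/R})$ from the conditional mean of $\nabla_jF(\vep^*)$ given the earlier blocks. Put $a_j^2=1/R+E|G_j-\ell_j^*|^2/n$. Jensen's inequality gives $\sum_ja_j^2\lesssim1$.

Next apply Lemma \ref{lem:gro} to $\vep^*$, with $M=\sqrt R$. Outside $\Lambda_0$, use $h=c\theta_k$ for each index $k$ in block $j$. On $\Lambda_0$, use $\|\Theta^*\|\le1$. This gives
\[
E|\nabla_jF(\vep^*)-E\nabla_jF(\vep^*)|^2\lesssim Mn/R+n/M\lesssim nR^{-1/2}.
\]
By (K1) and Lemma \ref{lem:cut}(ii), the $L^2(\lambda)$ norm of $Ee(\vep^*)-Ee(\vep)$ is $o(\sqrt n)$. Thus $|E\nabla F(\vep^*)-\ell^*|=o(\sqrt n)$, and $\max_ja_j\lesssim R^{-1/4}+o(1)$.

Lemma \ref{lem:shell} gives $E|G_j-\ell_j^*|^4\le n^2a_j^4+o(n^2)$. Theorem \ref{thm:1}, applied conditionally to block $j$, now yields
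\begin{equation}\label{W}
\|W_j\|_4\lesssim\sqrt n\,(a_j+o(1)).
\end{equation}
As noted above, this bound holds under $\bve$ as well.

\emph{Conclusion.} Under $\bve$, telescoping gives
\[
\big|Ee^{\ii t\sum Y_j/\sqrt n}-e^{-t^2\sum s_j^2/2}\big|
\le\sum_jE\big|E(e^{\ii tY_j/\sqrt n}\mid\cF_{j-1})-e^{-t^2s_j^2/2}\big|.
\]
Fix $\vartheta>0$, and first consider the blocks with $|\ell_j^*|^2\le\vartheta n$. By Taylor's formula, \eqref{cv}, \eqref{W} and (K3), the $j$th term is at most $C(|\ell_j^*|/\sqrt n+a_j)^3+o(1)$. These terms sum to $O(\sqrt\vartheta+R^{-1/4})+o(1)$.

There are $O(1/\vartheta)$ other blocks. For each of them, replace $Y_j$ by $\ell_j^{*\prime}\bve_j$, and replace $ns_j^2$ by the variance of that linear form. By \eqref{W}, this costs $O(a_j)+o(1)$. What remains is $o(1)$, by (K1) and the central limit theorem in (K3).

The total is $O(\sqrt\vartheta+R^{-1/4}/\vartheta)+o(1)$ for $\vartheta<1$. Finally, $\sum Y_j$ differs from $S_n-ES_n$ by $o(\sqrt n)$ in $L^2$. Let $n\to\infty$, then $R\to\infty$, and then $\vartheta\to0$.\qed

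\medskip
Indicator functions require a bound which does not grow with the frequency. It comes from the integration by parts that is standard in Malliavin calculus.

\begin{lem}\label{lem:high}
Under (b.1), (b.3) and (b.4), for all real $u$ and all complex $c_i$ with $|c_i|\le1$,
\[
\Var\sum_ic_ie^{\ii u\eta_i}\lesssim n\min(1,u^2).
\]
\end{lem}
\noindent\textbf{Proof.} The characteristic function $\phi$ of $\xi_1$ satisfies $|\phi(t)|\le(1+c_0t^2)^{-1}$ for some $c_0>0$. Writing $\phi_i(u)=Ee^{\ii u\eta_i}$, we therefore have
\begin{equation}\label{cf}
|\phi_i(u)|\le\prod_k|\phi(uq_{ik})|\le(1+c_0u^2|q_i|^2)^{-1}\lesssim(1+u^2)^{-1}.
\end{equation}
By Theorem \ref{thm:1}, the conditional mean of the sum given $\zeta$ has variance at most a constant times $n(u^2+u^4)/(1+u^2)^2$. This is of the required order.

For the conditional variance, absorb $e^{\ii uq_i'\zeta}$ into $c_i$ and consider $F=\sum c_ie^{\ii uq_i'\xi}$. If $|u|\le1$, then (K4) and the Poincar\'e inequality give $\Var F\lesssim nu^2$. If $|u|>1$, put
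\[
V_k=(\ii u)^{-1}\sum_ic_ie^{\ii uq_i'\xi}q_{ik}/|q_i|^2.
\]
Then $F=\sum_k\partial_kV_k$ and $\sum|V_k|^2\lesssim n$, and the matrix $(\partial_lV_k)$ has bounded operator norm. Let $\tau_k=\tau(\xi_k)$. Comparing $V_k$ with its value at $\xi_k=0$ gives $E|\tau_kV_k|^2\lesssim E|V_k|^2+1$.

Put $G=\sum\tau_kV_k$. Integration by parts in the off-diagonal terms gives
\[
E|G-F|^2=\sum_kE|\tau_kV_k-\partial_kV_k|^2+\sum_{k\ne l}E\,\partial_lV_k\,\overline{\partial_kV_l}\lesssim n.
\]
By (K4) and the Poincar\'e inequality,
\[
\Var G\lesssim\sum_kE|\tau_kV_k|^2+\sum_kE\Big|\sum_{l\ne k}\tau_l\partial_kV_l\Big|^2\lesssim n+\sum_lE\tau_l^2\lesssim n.
\]
Hence $\Var F\lesssim n$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:3}.} The monotonicity arguments follow Koul (2002, Section 5.5). Let $F_i$ be the distribution function of $\eta_i$. For weights $h_i$ and shifts $t_i$, both uniformly $O(n^{-1/2})$, put
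\[
W(y;t)=\sum_ih_i\{I(\eta_i\le y+t_i)-F_i(y+t_i)\}.
\]
Plancherel's identity and Lemma \ref{lem:high} give $E\int W(y;0)^2dy\lesssim1$ and
\begin{equation}\label{eq}
E\int|W(y;t)-W(y;0)|^2dy\lesssim\int\min(1,u^2/n)\min(1,u^2)\frac{du}{u^2}\to0.
\end{equation}
By \eqref{cf}, $f_i$ and $f_i'$ are uniformly bounded in $L^2$. So $F_i(\cdot+t_i)-F_i-t_if_i$ has $L^2$ norm $O(t_i^2)$.

Take $h_i$ to be the positive or the negative part of a fixed coordinate of $d_i$. If $|v-v_0|\le\vartheta$, then $\sum h_iI(\eta_i\le y+d_i'v)$ lies between the two sums with shifts $d_i'v_0\pm\vartheta|d_i|$. The means of these two sums differ by $O(\vartheta)$ in $L^2(dy)$. Apply \eqref{eq} on a finite $\vartheta$-net, let $\vartheta\to0$, and use the symmetry of the $f_i$. For every $C$ we obtain
\begin{equation}\label{lin}
\sup_{|v|\le C}\int|U(y,v)-U(y,0)-2\Gamma(y)v|^2dy=o_p(1),\qquad E\cL(0)\lesssim1.
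\end{equation}

The variances of the $\eta_i$ are bounded. Hence there is $N$ with $\int_{-N}^Nz'\Gamma(y)z\,dy\ge1/2$ for all unit vectors $z$. By the Cauchy--Schwarz inequality, the eigenvalues of $\Sigma$ are bounded away from zero. They are also bounded above, and $E|Z_n|^2\lesssim E\cL(0)$. Thus $V_n$ is bounded.

The function $z'U(y,tz)$ is nondecreasing in $t$. For fixed $t_0$, \eqref{lin} gives, uniformly in $z$ and in $t\ge t_0$,
\[
\{2N\cL(tz)\}^{1/2}\ge\int_{-N}^Nz'U(y,t_0z)\,dy\ge t_0-\{2N\cL(0)\}^{1/2}-o_p(1).
\]
So the minimizer of $\cL$ is $O_p(1)$. By \eqref{lin}, it differs by $o_p(1)$ from the minimizer of $\int|U(y,0)+2\Gamma(y)v|^2dy$, which is $-\frac12\Sigma^{-1}Z_n$.

Finally, put $\widehat\Gamma(u)=\sum_i\phi_i(u)d_id_i'$. Its norm is $O((1+u^2)^{-1})$. Fourier inversion gives
\[
Z_n=-\frac1\pi\int\widehat\Gamma(u)\sum_id_i\sin(u\eta_i)\,\frac{du}u,\qquad
E\frac{\partial Z_n}{\partial\vep_k}=-2\sum_iq_{ik}\Big(\int f_i\Gamma\,dy\Big)d_i,
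\]
and $EZ_n=0$ by symmetry. Restrict the first integral to $|u|\le L$. By Lemma \ref{lem:high} and \eqref{cf}, this changes $Z_n$ in $L^2$, and its expected gradient in Euclidean norm, by $O(L^{-2})$. Add the linear function of $\vep$ which restores the expected gradient, and call the result $Z_n^L$. By (K3), $\|Z_n-Z_n^L\|_2\lesssim L^{-2}$.

The Poincar\'e inequality gives $\xi_1$ all moments, so $\vep$ satisfies M(4) with some finite $r$. For bounded vectors $t_n$, the statistic $\sqrt n\,t_n'Z_n^L$ has the form \eqref{S} up to a constant factor, with $\mu(du)$ proportional to $|u|^{-1}du$ on a bounded interval. Assumption (b.5) gives \eqref{noether}. Apply Theorem \ref{thm:2} with $t_n=-\frac12\Sigma^{-1}t$, and let $L\to\infty$.\qed

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Bertini, L., Cancrini, N. and Cesi, F. (2002). The spectral gap for a Glauber-type dynamics in a continuous gas. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.
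\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \textit{Probab. Surveys} 2.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \textit{Ann. Probab.} 1.
\item Chatterjee, S. (2008). A new method of normal approximation. \textit{Ann. Probab.} 36.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields} 143.
\item Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. \textit{Stochastic Process. Appl.} 106.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \textit{Ann. Probab.} 10.
\item de Jong, R. M. (1997). Central limit theorems for dependent heterogeneous random variables. \textit{Econometric Theory} 13.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \textit{Ann. Statist.} 9.
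\item Fa\"y, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. \textit{J. Time Ser. Anal.} 23.
\item Fa\"y, G. and Soulier, P. (2001). The periodogram of an i.i.d.\ sequence. \textit{Stochastic Process. Appl.} 92.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \textit{Theory Probab. Appl.} 7.
\item Kim, J. (2017). Generalized minimum distance estimators in linear regression with dependent errors. arXiv:1701.01199.
\item Koul, H. L. (2002). \textit{Weighted Empirical Processes in Dynamic Nonlinear Models}. Springer.
\item Koul, H. L. and DeWet, T. (1983). Minimum distance estimation in a linear regression model. \textit{Ann. Statist.} 11.
\item McLeish, D. L. (1975). Invariance principles for dependent variables. \textit{Z. Wahrsch. Verw. Gebiete} 32.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \textit{High Dimensional Probability V}. IMS.
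\item Pisier, G. (2012). Grothendieck's theorem, past and present. \textit{Bull. Amer. Math. Soc.} 49.
\item Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \textit{ESAIM Probab. Statist.} 1.
\item Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. \textit{Math. Methods Statist.} 24.
\item Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \textit{Z. Wahrsch. Verw. Gebiete} 52.
\end{description}}

\end{document}
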